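# Sharp safeguard rules for the bundle method with downshifted tangents

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximity control bundle method hands its proximity parameter from one serious step to the next, and cuts it back when it exceeds a cap. We let the cap $T_j$ depend on the outer counter $j$. For the method with downshifted tangents, bounded trial steps and no ternary test, we determine which caps guarantee that all accumulation points are critical. For lower $C^1$ functions every choice does. For locally Lipschitz definable functions, for convex differences, and for piecewise linear functions, the exact condition is $\sum_j 1/T_j=\infty$. For semismooth functions it is $\liminf_j T_j<\infty$. The counterexamples have three variables and do not recycle planes between serious steps. We also show that with the ternary test and no cap the method can stall on a convex polyhedral function, which answers a question left open by Noll.

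**Keywords.** Non-smooth optimization, bundle method, downshift oracle, safeguard rule, o-minimal structure.

**AMS classification.** 49J52, 90C26, 65K05, 03C64.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. The bundle method of [13, 15] treats the program

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

without a line search. It looks for a critical point, that is, a point $\bar x$ with $0\in\partial f(\bar x)$, where $\partial f$ is the Clarke subdifferential. Steps are shortened by doubling a proximity parameter $\tau$. This parameter is memorized between serious steps, but the *large multiplier safeguard rule* resets it to $T$ whenever it exceeds $T$.

Noll [13] studies a constant cap $T<\infty$ and complete memory $T=\infty$. We ask what lies between the two. *If the cap $T_j$ may grow with the outer counter $j$, how fast may it grow?* For downshifted tangents with bounded trial steps the answer is as follows, provided the ternary test of [13] is switched off or given a positive threshold.

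| Class of objectives | All accumulation points are critical, for every objective in the class, if and only if |
|---|---|
| lower $C^1$ | (no condition) |
| piecewise linear; convex differences; locally Lipschitz definable | $\sum_j 1/T_j=\infty$ |
| semismooth | $\liminf_j T_j<\infty$ |

The middle line is the main result. Here the oracle need not be strict, but we show that strictness fails on only a bounded number of dyadic scales, uniformly in the base point. Near a non-critical point, an inner loop can therefore enlarge a large $\tau$ by at most a fixed factor. Necessity is shown by a piecewise linear function on which the method stalls from an open set of starting points.

Bundle methods with a line search handle semismooth objectives [12, 17]. Without a line search, [13] proves that all accumulation points are critical for strict oracles if $T<\infty$, and for strong oracles if $T=\infty$ and the ternary test is off. For strict oracles and $T=\infty$ it obtains one critical accumulation point. A modified downshift with a constant cap covers functions which are lower or upper $C^1$ at each point [7], and [14] gives a trust region version for strict oracles. Convergence of iterates and rates for weakly convex functions are studied in [1, 20]. The classes of [1, 7, 20] do not contain all piecewise linear functions.

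## 2 Elements of the algorithm

The ingredients below are those of [13], except for the variable cap, the threshold $\gamma_0$, and Definition 1.

### 2.1 Working model and tangent program

Fix a jointly upper semicontinuous function $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$, convex in its first argument, such that

$$\phi(x,x)=f(x),\qquad \partial_1\phi(x,x)\subset\partial f(x).$$

An *exactness plane* at the serious iterate $x$ is a function $f(x)+g^\top(\cdot-x)$ with $g\in\partial f(x)$. A *working model* is a convex function $\phi_k\le\phi(\cdot,x)$ which majorizes an exactness plane.

Each inner loop uses symmetric matrices $Q,P$ with $\|Q\|\le q$ and $p^{-1}I\preceq P\preceq pI$, where $q\ge 0$ and $p\geq 1$ are fixed. Given $\tau_k>0$ with $H_k=Q+\tau_kP\succ0$, the trial step $y^k$ solves

$$v_k=\min_y\ \phi_k(y)+\tfrac12(y-x)^\top H_k(y-x). \tag{2}$$

The predicted decrease is

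$$\Delta_k=f(x)-\phi_k(y^k)-\tfrac12(y^k-x)^\top Q(y^k-x)\ \ge\ f(x)-v_k .$$

The *aggregate plane* is $\phi_k(y^k)+(x-y^k)^\top H_k(\cdot-y^k)$.

### 2.2 Cutting planes

An oracle assigns to each pair $(y,x)$ a nonempty set $\mathcal O(y,x)$ of affine functions. Those used during a run must lie below $\phi(\cdot,x)$. For the *downshift oracle* with parameter $c>0$, the set $\mathcal O(y,x)$ consists of the planes

$$m=\mathrm t-[\mathrm t(x)-f(x)]_+-c\|y-x\|^2,\qquad \mathrm t=f(y)+g^\top(\cdot-y),\quad g\in\partial f(y). \tag{3}$$

With this oracle we always assume, as in [13], that trial steps are bounded: $\|y^k-x\|\le M$ throughout the run, for some $M$. This holds, for instance, if the serious iterates are bounded and the $H_k$ are uniformly positive definite. One may then take

$$\phi(z,x)=\max\{f(x)+g^\top(z-x)-c\|y-x\|^2:\ \|y-x\|\le M,\ g\in\partial f(y)\}.$$

This function majorizes the planes (3) used in the run. It is upper semicontinuous because $\partial f$ is locally bounded with closed graph. At $z=x$ only $y=x$ attains the maximum, so $\partial_1\phi(x,x)=\partial f(x)$.

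**Definition 1.** *A radius $r>0$ is $\epsilon$-defective at $x$ if there are $y$ with $\|y-x\|=r$ and $m\in\mathcal O(y,x)$ such that $f(y)-m(y)>\epsilon r$.*

*The oracle is almost strict if for all $\bar x$ and $\epsilon>0$ there are $\delta>0$ and $N\ge0$ with the following property. For every $x\in B(\bar x,\delta)$, the radii $r\le\delta$ which are $\epsilon$-defective at $x$ lie in at most $N$ dyadic intervals $(2^{i},2^{i+1}]$.*

The intervals may depend on $x$. Strictness, axiom $(\widehat C_2)$ in [13], is the case where one can always take $N=0$.

## 3 Algorithm

**Algorithm 1.** Proximity control with variable cap.

**Parameters:** $0<\gamma<\widetilde\gamma<1$, $\widehat\gamma<1$, $0\le\gamma_0\le\widetilde\gamma$, $\Theta\ge1$, a function $\theta:\mathbb R\to[1/\Theta,1]$, $\tau_{\rm pd}>pq$, $\tau_1^\sharp>0$, and caps $T_2,T_3,\ldots\in(0,\infty]$. Choose $x^1$ and put $j=1$.

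1. **Start of inner loop.** Stop if $x=x^j$ is critical. Otherwise choose $Q$, $P$ and $\phi_1$. If $Q+\tau_j^\sharp P$ is not positive definite, raise $\tau^\sharp_j$ to a value at most $\tau_{\rm pd}$ for which it is. Put $k=1$ and $\tau_1=\tau_j^\sharp$.

2. **Acceptance and memory.** Solve (2) and let $\rho_k=(f(x)-f(y^k))/\Delta_k$. If $\rho_k\ge\gamma$, put
$$x^{j+1}=y^k,\qquad \tau_j^*=\tau_k,\qquad \tau_{j+1}^\sharp=\min\{\theta(\rho_k)\tau_j^*,\,T_{j+1}\},$$
increase $j$, and return to step 1.

3. **Null step.** Obtain $m_k\in\mathcal O(y^k,x)$ and compute
$$\widetilde\rho_k=\frac{f(x)-m_k(y^k)-\frac12(y^k-x)^\top Q(y^k-x)}{\Delta_k}.$$
Put $\tau_{k+1}=2\tau_k$ if $\widetilde\rho_k\ge\widetilde\gamma$ (secondary test), or if $\widetilde\rho_k>\gamma_0$ and $\rho_k<\widehat\gamma\widetilde\rho_k$ (ternary test). Otherwise put $\tau_{k+1}=\tau_k$.

4. **New working model.** Choose a working model $\phi_{k+1}$ majorizing $m_k$ and the aggregate plane. Increase $k$ and return to step 2.

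In [13], $\theta(\rho)=\frac12$ for $\rho\ge\Gamma$ and $\theta(\rho)=1$ otherwise, and step 6 of the algorithm there corresponds to $\gamma_0=0$. The choice $\gamma_0=\widetilde\gamma$ switches the ternary test off.

**In sections 4 to 6 we assume $\gamma_0>0$.** Section 7.3 explains why. We shall use the memory rule through the estimate

$$\tau_j^\sharp\le\max\{\tau_{\rm pd},\ \min\{\tau_{j-1}^*,T_j\}\}. \tag{4}$$

## 4 Analysis of the inner loop

Near a non-critical point a large $\tau_k$ determines the length of the trial step up to a constant factor, whatever the working model.

**Lemma 1.** *Let $0\notin\partial f(\bar x)$. There are a ball $U$ centred at $\bar x$ and constants $\eta,\epsilon,\bar\tau>0$, $K\ge1$ such that the following holds in every inner loop at a point $x\in U$, where $r_k=\|y^k-x\|$.*

*(a) $\Delta_k\ge\eta/\max\{\tau_k,\bar\tau\}$.*

*(b) If $\tau_k\ge\bar\tau$, then $1/K\le\tau_kr_k\le K$.*

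*(c) If $\tau_k\ge\bar\tau$ is doubled, then $r_k$ is $\epsilon$-defective at $x$.*

**Proof:** i) Since $\bar x$ does not minimize $\phi(\cdot,\bar x)$, there are $d$ and $a>0$ with $\phi(\bar x+d,\bar x)<f(\bar x)-2a$. By upper semicontinuity, $\phi(x+d,x)\le f(x)-2a$ on a ball $U$. Convexity gives $\phi_k(x+sd)\le f(x)-2as$ for $0\le s\le1$.

Take $\bar\tau\ge\max\{2pq,\ a/(p\|d\|^2)\}$ and put $\tau'=\max\{\tau_k,\bar\tau\}$. Then $H_k\preceq2p\tau'I$. Testing (2) with $y=x+sd$, where $s=a/(p\tau'\|d\|^2)\le1$, we get

$$\Delta_k\ge2as-p\tau's^2\|d\|^2=as.$$

This is (a) with $\eta=a^2/(p\|d\|^2)$.

ii) Let $L$ bound the subgradients of $f$ on $U$. The exactness plane gives $\phi_k(y^k)\ge f(x)-Lr_k$. For $\tau_k\ge\bar\tau$ we have $H_k\succeq\frac{\tau_k}{2p}I$, so $v_k\le f(x)$ implies $\tau_kr_k\le4pL$. Consequently

$$\eta/\tau_k\le\Delta_k\le Lr_k+\tfrac q2r_k^2\le2Lr_k,$$

and (b) follows.

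iii) Either test in step 3 implies $\widetilde\rho_k-\rho_k\ge\kappa$, where $\kappa=\min\{\widetilde\gamma-\gamma,(1-\widehat\gamma)\gamma_0\}>0$. By (a) and (b),

$$f(y^k)-m_k(y^k)=(\widetilde\rho_k-\rho_k)\Delta_k+\tfrac12(y^k-x)^\top Q(y^k-x)\ge\Big(\frac{\kappa\eta}{K}-\frac{qK}{2\tau_k}\Big)r_k .$$

Enlarging $\bar\tau$ preserves (a) and (b), and gives (c) with $\epsilon=\kappa\eta/(2K)$. □

In particular $\Delta_k>0$ at every non-critical serious iterate, so the algorithm is well defined and the values $f(x^j)$ decrease. The next proof is the usual aggregation argument.

**Lemma 2.** *Let $0\notin\partial f(x)$. Suppose that for every $\epsilon>0$ the $\epsilon$-defective radii at $x$ stay away from $0$, as they do for an almost strict oracle. Then the inner loop at $x$ is finite.*

**Proof:** Suppose it is infinite, and apply Lemma 1 with $\bar x=x$. By (b) and (c) there are only finitely many doublings. For large $k$ we therefore have $H_k=H$ and $\widetilde\rho_k<\widetilde\gamma$, and by (a) the $\Delta_k$ stay away from $0$.

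The sum of the aggregate plane and $\frac12\|\cdot-x\|_H^2$ equals $v_k+\frac12\|\cdot-y^k\|_H^2$. Hence

$$f(x)\ge v_{k+1}\ge v_k+\tfrac12\|y^{k+1}-y^k\|_H^2 .$$

Thus $v_k$ converges and $y^{k+1}-y^k\to0$. The bounds $f(x)-L\|\cdot-x\|\le\phi_k\le\phi(\cdot,x)$ show that the $y^k$ are bounded and that the convex functions $\phi_k$ are equi-Lipschitz on bounded sets. It follows that $\phi_{k+1}(y^k)-\phi_k(y^k)\to0$. This contradicts

$$\phi_{k+1}(y^k)-\phi_k(y^k)\ge m_k(y^k)-\phi_k(y^k)=(1-\widetilde\rho_k)\Delta_k\ge(1-\widetilde\gamma)\Delta_k .\qquad\square$$

**Lemma 3.** *Let the oracle be almost strict and let $0\notin\partial f(\bar x)$. There are constants $C,\tau'$ such that*

$$\tau_j^*\le C\max\{\tau_j^\sharp,2\tau'\} \tag{5}$$

*whenever $x^j$ is sufficiently close to $\bar x$. For a strict oracle one can take $C=1$.*

**Proof:** Take $\epsilon,K,\bar\tau$ from Lemma 1, then $\delta,N$ from Definition 1, and put $\tau'=\max\{\bar\tau,K/\delta\}$. If a value $\tau_k\ge\tau'$ is doubled, then $r_k\le\delta$ is $\epsilon$-defective at $x^j$. It therefore lies in one of $N$ dyadic intervals.

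If $r_k\in(a,2a]$, then $1/(2Ka)\le\tau_k\le K/a$. This range contains at most $2+2\log_2K$ terms of a geometric progression with ratio $2$. Each value is doubled at most once in an inner loop. So there are at most $N'=N(2+2\log_2K)$ doublings of values $\tau_k\ge\tau'$. The first value reached which is at least $\tau'$, if there is one, is at most $\max\{\tau_j^\sharp,2\tau'\}$. This proves (5) with $C=2^{N'}$. □

## 5 Convergence of the outer loop

The following lemma needs no form of strictness. Its trapping argument is familiar from trust region methods [5].

**Lemma 4.** *If the serious iterates have a non-critical accumulation point $\bar x$, then $x^j\to\bar x$ and $\sum_j1/\tau_j^*<\infty$.*

**Proof:** We have $f(x^j)\downarrow f(\bar x)$. For $x^j\in U$, acceptance and Lemma 1 (a) give

$$f(x^j)-f(x^{j+1})\ge\gamma\eta/\max\{\tau_j^*,\bar\tau\}.$$

The left side tends to $0$. For large $j$ with $x^j\in U$ we thus have $\tau_j^*>\bar\tau$, and by Lemma 1 (b),

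$$\|x^{j+1}-x^j\|\le\frac K{\tau_j^*}\le\frac K{\gamma\eta}\big(f(x^j)-f(x^{j+1})\big). \tag{6}$$

Choose a large $j_0$ for which $\|x^{j_0}-\bar x\|+\frac K{\gamma\eta}(f(x^{j_0})-f(\bar x))$ is less than the radius of $U$. Summing (6) shows inductively that all later iterates lie in $U$. Hence (6) holds for all $j\ge j_0$, and both claims follow. □

**Theorem 1.** *Let $\gamma_0>0$, and suppose one of the following holds.*

1. *The oracle is strict, and the caps $T_j\in(0,\infty]$ are arbitrary.*
2. *The oracle is almost strict, and $\sum_j1/T_j=\infty$.*

*Then every inner loop is finite and every accumulation point of the serious iterates is critical.*

**Proof:** The first claim is Lemma 2. Let $\bar x$ be a non-critical accumulation point. By Lemma 4, $x^j\to\bar x$ and $\sum1/\tau_j^*<\infty$, so $\tau_j^*\to\infty$. For large $j$, (4) and (5) give

$$\tau_j^*\le C\max\{\tau_{\rm pd},\ 2\tau',\ \min\{\tau_{j-1}^*,T_j\}\}.$$

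Since $\tau_j^*\to\infty$, we have $\tau_j^*\le C\min\{\tau_{j-1}^*,T_j\}$ from some index on. In case 1, $C=1$ and $\tau_j^*$ is eventually non-increasing, which is impossible. In case 2 we obtain $\sum1/T_j<\infty$, contrary to the hypothesis. □

**Remark 1.** For $\gamma_0>0$, case 1 improves [13, Corollary 1] from one accumulation point to all of them. Case 2 bears on [13, Remark 18], which objects that a divergent series condition on the accepted steplengths cannot be enforced. By (5), for an almost strict oracle it suffices to impose that condition on the initial steplengths. The choice $T_j=jT$ does so.

## 6 Application: Downshift oracle

Put

$$\sigma_f(x,r)=\max\Big\{\frac{f(y)-f(x)-g^\top(y-x)}r:\ \|y-x\|=r,\ g\in\partial f(y)\Big\},$$

and let $\bar\sigma_f(x,r)$ be the maximum of the absolute value of the same quotient. For the planes (3) with $\|y-x\|=r$ we have

$$f(y)-m(y)\le r\,[\sigma_f(x,r)]_++cr^2. \tag{7}$$

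*Definable* means definable in an o-minimal expansion of the real field [9]. Semialgebraic functions are the basic example. We use three known facts.

- Definable families of nonempty sets admit definable selections [9].
- The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components. The members of a definable family of functions on $(0,1)$ are $C^1$ and monotone between a uniformly bounded number of break points [9].
- If $f$ is locally Lipschitz and definable, then $\partial f$ has definable graph. Along an absolutely continuous curve $y(\cdot)$, for almost every $r$, one has $(f\circ y)'(r)=g^\top y'(r)$ for all $g\in\partial f(y(r))$ [8, Theorem 5.8].

**Proposition 1.** *Let $f$ be locally Lipschitz and definable. For every ball $B$,*

$$\sup_{x\in B}\int_0^1\bar\sigma_f(x,r)\,\frac{dr}r<\infty. \tag{8}$$

**Proof:** Let $L$ be a Lipschitz constant of $f$ on $B+B(0,2)$. Select definably in $(x,r)$ a unit vector $u$ and a subgradient $g\in\partial f(x+ru)$ which attain $\bar\sigma_f(x,r)$. Put $D=(f(x+ru)-f(x))/r\in[-L,L]$, so that $\bar\sigma_f=|D-g^\top u|$.

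There is $N_0$, independent of $x$, such that $(0,1)$ splits into finitely many points and at most $N_0$ open intervals on which $D$ and all coordinates of $u$ are $C^1$ and monotone in $r$. On these intervals the chain rule gives $(rD)'=g^\top(u+ru')$ almost everywhere. Therefore

$$\frac{\bar\sigma_f(x,r)}r=|g^\top u'-D'|\le L\|u'\|+|D'| .$$

On each interval $D$ varies by at most $2L$, and each coordinate of $u$ by at most $2$. The integral in (8) is thus at most $2(n+1)LN_0$. □

**Remark 2.** Bolte, Daniilidis and Lewis [2] proved that $\bar\sigma_f(x,r)\to0$ as $r\to0$ for each fixed $x$. This convergence is not locally uniform in $x$, even for $f=|\cdot|$, whereas the bound (8) is uniform. Counting exceptional scales by means of a bounded monotone quantity is the idea of quantitative differentiation [3]. A related count of bisection steps along a segment appears in [10].

Recall from [6, 18] that a locally Lipschitz $f$ is lower $C^1$ if and only if, for all $\bar x$ and $\epsilon>0$,

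$$f(z)\ge f(y)+g^\top(z-y)-\epsilon\|z-y\| \tag{9}$$

holds for all $y,z$ near $\bar x$ and all $g\in\partial f(y)$. It is upper $C^1$ if $-f$ is lower $C^1$.

**Theorem 2.** *Let $f=f_1+f_2+f_3$, where $f_1$ is lower $C^1$, $f_2$ is upper $C^1$, and $f_3$ is locally Lipschitz and definable. Then the downshift oracle of $f$ is almost strict.*

**Proof:** The sum rule [4] gives $\sigma_f\le\sigma_{f_1}+\sigma_{f_2}+\sigma_{f_3}$. By (7) it suffices to prove the following for each summand, which we again call $f$. Given $\bar x$ and $\epsilon$, there are $\delta$ and $N$ such that for all $x\in B(\bar x,\delta)$ the set

$$E_x=\{r\in(0,\delta]:\sigma_f(x,r)>\epsilon\}$$

meets at most $N$ dyadic intervals.

i) If $f$ is lower $C^1$, then (9) with $z=x$ shows that $E_x$ is empty for small $\delta$.

ii) Let $f$ be upper $C^1$. Choose $\delta$ such that $-f$ satisfies (9) with $\epsilon/2$ on $B(\bar x,2\delta)$, and let $L$ be a Lipschitz constant there. For unit vectors $u$ put $D(r,u)=(f(x+ru)-f(x))/r$. This quotient lies in $[-L,L]$ and is $L$-Lipschitz in $u$.

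Let $r_1<\dots<r_l$ be points of $E_x$ with $r_{i+1}\ge2r_i$. Choose $u_i$ and $g_i\in\partial f(x+r_iu_i)$ with $g_i^\top u_i<D(r_i,u_i)-\epsilon$. For $i<h$,

$$r_hD(r_h,u_i)\le r_iD(r_i,u_i)+(r_h-r_i)(g_i^\top u_i+\epsilon/2),$$

so $D(r_h,u_i)\le D(r_i,u_i)-\epsilon/4$. Hence

$$|D(r_i,u_i)-D(r_h,u_h)|+L\|u_i-u_h\|\ge\epsilon/4 .$$

The points $(Lu_i,D(r_i,u_i))$ are thus uniformly separated in a fixed bounded subset of $\mathbb R^{n+1}$. This gives a bound $l\le l_0(n,L,\epsilon)$. Taking points from every second dyadic interval met by $E_x$, we see that $E_x$ meets at most $2l_0$ of them.

iii) Let $f$ be definable and take $\delta=\frac12$. The sets $E_x$ have a uniformly bounded number of components, and $\int_{E_x}dr/r$ is uniformly bounded by Proposition 1. An interval of logarithmic length $\lambda$ meets at most $2+\lambda/\log2$ dyadic intervals. □

The algorithm does not need to know the decomposition of $f$. Convex differences are covered by taking $f_3=0$.

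A locally Lipschitz $f$ is *semismooth* if it is directionally differentiable and $\bar\sigma_f(x,r)\to0$ as $r\to0$ for every $x$ [11, 16]. For this class a short argument suffices, at the price of a stronger condition on the caps.

**Proposition 2.** *Let $f$ be semismooth, $\gamma_0>0$ and $\liminf_jT_j<\infty$. Then the conclusions of Theorem 1 hold for the downshift oracle.*

**Proof:** The inner loops are finite by (7) and Lemma 2. Suppose $\bar x$ is a non-critical accumulation point, so that $x^j\to\bar x$ and $\tau_j^*\to\infty$. Take $\epsilon,K,\bar\tau$ from Lemma 1. Choose $\delta$ with $c\delta\le\epsilon/4$ and $\bar\sigma_f(\bar x,r)\le\epsilon/8$ for $r\le2\delta$. Let $L$ be a Lipschitz constant on $B(\bar x,3\delta)$, and fix

$$\tau'>\max\{\bar\tau,\ \tau_{\rm pd},\ K/\delta,\ \liminf T_j\}.$$

For large $j$ and all $r\in[1/(2K\tau'),\delta]$ we have $\|x^j-\bar x\|\le r\min\{1,\epsilon/(4L)\}$. Comparing tangents at $x^j$ and at $\bar x$ then gives

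$$r\bar\sigma_f(x^j,r)\le\tfrac\epsilon8\cdot2r+2L\|x^j-\bar x\|\le\tfrac34\epsilon r .$$

By (7) none of these radii is $\epsilon$-defective at $x^j$. By Lemma 1, no value $\tau_k\in[\tau',2\tau']$ is doubled in the $j$th inner loop. But (4) gives $\tau_j^\sharp\le\tau'$ for infinitely many $j$. For the large ones among these, $\tau_j^*\le2\tau'$, a contradiction. □

## 7 Some examples

All examples use the *plain implementation* of the downshift method, by which we mean the following.

- $Q=0$ and $P=I$.
- Each inner loop starts from the exactness plane alone.
- Each later working model is the maximum of that plane, the aggregate plane, the latest cut, and any selection of earlier cuts from the same inner loop.
- At a kink of a piecewise linear function, the subgradient returned is the gradient of an adjacent linear piece.

We call $t=1/\tau$ the steplength and write $t_j^\sharp=1/\tau_j^\sharp$, $t_j=1/\tau_j^*$. The memory rule reads

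$$t_j^\sharp=\max\{t_{j-1}/\theta_{j-1},\ 1/T_j\},\qquad 1/\Theta\le\theta_{j-1}\le1. \tag{10}$$

### 7.1 Piecewise linear functions

Given $R\ge1$ and $\bar t>0$, choose $b>0$ and $A$ with

$$b^2\ge\frac{10}{1-\gamma},\qquad A\ge G\max\{1,1000\,c\bar t\},\qquad\text{where } G=65+b^2 .$$

Define

$$\begin{aligned}
w(x_1,x_2)&=\min\big\{-2R(x_1+x_2),\ -Rx_1,\ \max\{-x_1,\ 3R(x_1+8x_2)\}\big\},\\
v(x_1,x_2)&=8x_1-x_2+A\,[w(x_1,x_2)]_+,\\
f(x)&=\max\{v(x_1,x_2),\,v(x_2,x_1)\}+b|x_3| .
\end{aligned} \tag{11}$$

The function $f$ is piecewise linear, positively homogeneous, and symmetric in $x_1,x_2$. It is positive off the origin. Indeed, $v\ge7x_1$ if $x_1\ge x_2$, while $v\ge(A-8)|x_1|$ if $x_1,x_2\le0$. Its level sets are therefore bounded. By homogeneity, every subgradient at $x$ has scalar product $f(x)$ with $x$, so the origin is the only critical point.

We say that $x$ is *in position* if, after exchanging $x_1$ and $x_2$ if necessary,

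$$x=(r,-\delta,s),\qquad r>0,\quad 0\le\delta\le r/100,\quad s>b\bar t .$$

**Lemma 5.** *Let $x=(r,-\delta,s)$ be in position, and start the inner loop with steplength $t^\sharp\in[r/5,\bar t]$. It ends with a steplength $t\in[r/5,t^\sharp]$ at a point*

$$x^+=(-\delta^+,r^+,s-bt),\qquad t/5\le r^+\le t,\quad 0\le\delta^+\le r^+/100 .$$

*If $t^\sharp\le Rr/3$, then $t\le r/2$. If $R=1$, then $t=t^\sharp$.*

**Proof:** i) On the half-space $z_1+z_2>0$ both terms $[w]_+$ vanish. Hence $\nabla f(x)=g=(8,-1,b)$, with $\|g\|^2=G$, and the exactness plane is $g^\top z$. Consider the ray

$$y(t)=x-tg=(r-8t,\ t-\delta,\ s-bt),\qquad r/5\le t\le\bar t .$$

On it, $0.95\,t\le y_2\le t$, $-y_1\ge3t$ and $y_3>0$. The form $\ell(z)=z_1+8z_2$ is constant along the ray, with value $\ell(x)\in[0.92\,r,r]$. Put

$$t_a=\frac{r+3\ell(x)}8\in[0.47\,r,\ r/2],\qquad t_b=\frac{r+3R\ell(x)}8\in(Rr/3,\ Rr/2].$$

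Since $-y_1>2y_2$, the first term in $w$ is inactive on the ray. So

$$w(y_1,y_2)=\begin{cases}-Ry_1,&t\le t_a,\\ 3R\,\ell(y),&t_a\le t\le t_b,\\ -y_1,&t\ge t_b.\end{cases}$$

We call the middle piece *flat* and the other two *steep*. If $R=1$, there is no flat piece.

In all cases $w(y_1,y_2)\ge-y_1$, whereas $w(y_2,y_1)<0$. Therefore

$$v(y_1,y_2)-v(y_2,y_1)\ge(A-12)(-y_1)>0,$$

and $f(z)=g^\top z+Aw(z_1,z_2)$ near the ray. In particular $f(y(t))-f(x)\ge(3A-G)t>0$. Every trial step on the ray is a null step.

ii) Suppose $y(t)$ is a trial step and the gradient of the flat piece is returned. The tangent passes above $f(x)$ at $x$, and the cut is

$$g^\top z+3RA\big(\ell(z)-\ell(x)-\delta_2\big),\qquad \delta_2=\frac{cGt^2}{3RA}\le\frac r{6000}.$$

Here we used $t\le\min\{\bar t,Rr/2\}$. On the ray this cut lies strictly below the exactness plane. Hence $\widetilde\rho>1$, the steplength is halved, and the next trial step is $y(t/2)$. The aggregate plane is the exactness plane.

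Starting from $y(t^\sharp)$, this repeats until a steep piece is met, at a steplength $t\ge r/5$. If a flat cut has occurred, or if $t^\sharp<t_b$, then $t\le t_a\le r/2$.

iii) At this point $y=y(t)$ the tangent passes below $f(x)$ at $x$. The cut is

$$m(z)=g^\top z+A_1(-z_1-\delta_1),\qquad A_1\in\{A,RA\},\quad \delta_1=\frac{cGt^2}{A_1}\le\frac t{1000}.$$

Since $m(y)-f(x)\ge(2A-G)t>0$, we have $\widetilde\rho<0$, and the steplength stays $t$.

The flat cuts are parallel, so among those retained only the highest matters. Let $\delta_2$ refer to that one. Define $z=(-\delta_1,z_2,y_3)$, where

$$z_2=\begin{cases}y_2&\text{if no flat cut is retained},\\ (\ell(x)+\delta_1+\delta_2)/8&\text{otherwise}.\end{cases}$$

In the second case $2t\le r\le5t$, so $0.23\,t\le z_2\le0.63\,t$. In both cases $t/5\le z_2\le y_2\le t$.

The exactness plane, the steep cut, and the highest retained flat cut, if any, are all active at $z$. Moreover,

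$$\frac{y-z}t=\mu_1(-1,0,0)+\mu_2(1,8,0),\qquad \mu_2=\frac{y_2-z_2}{8t},\quad \mu_1=\mu_2+\frac{8t-r-\delta_1}t .$$

These coefficients are nonnegative and satisfy $\mu_1+\mu_2\le9\le A$, with $\mu_2=0$ if no flat cut is retained. Thus $(x-z)/t=g+(y-z)/t$ is a convex combination of the active gradients. So $z$ solves the next tangent program.

iv) As $z_1+z_2>0$ and $z_2>z_1$, we have $f(z)=g^\top z+9(z_2-z_1)\le g^\top z+10t$. The predicted decrease is

$$g^\top(x-z)=8(r+\delta_1)+(z_2+\delta)+b^2t\ge b^2t .$$

Hence $\rho\ge1-10/b^2\ge\gamma$, and $x^+=z$. Finally $\delta^+=\delta_1\le z_2/200$. □

**Theorem 3.** *Fix any parameters of Algorithm 1 with $\sum_j1/T_j<\infty$, and any $c>0$. There is a piecewise linear function on $\mathbb R^3$, with bounded level sets and the origin as its only critical point, on which the plain implementation converges to a non-critical point from a nonempty open set of starting points.*

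**Proof:** Put $S=t_1^\sharp+\sum_j1/T_j$, and take (11) with $R=15\Theta$ and $\bar t=\Theta S$. Start at any $x^1=(r_1,-\delta,s_1)$ with

$$0<r_1<t_1^\sharp,\qquad 0<\delta<r_1/100,\qquad s_1>b(\bar t+2S).$$

Write $r_j,s_j$ for the quantities $r,s$ at $x^j$. We show by induction that Lemma 5 applies to every inner loop and that

$$t_j\le\max\{t_{j-1}/2,\ 1/T_j\}\qquad(j\ge2). \tag{12}$$

The lemma applies to the first loop. Suppose the claim holds before index $j$. Then $t_{j-1}\le S$ and $\sum_{i<j}t_i\le2S$. So $x^j$ is in position, with $r_j\le t_{j-1}\le5r_j$. By (10), $r_j\le t_j^\sharp\le\bar t$, and the lemma applies again.

If $t_j^\sharp=1/T_j$, then (12) is clear. Otherwise $t_j^\sharp\le\Theta t_{j-1}\le Rr_j/3$, and the lemma gives $t_j\le r_j/2\le t_{j-1}/2$.

It follows that $\sum t_j\le2S$ and $x^j\to(0,0,\bar s)$, where $\bar s=s_1-b\sum t_j>0$. □

**Remark 3.** Theorem 3 includes complete memory, $T_j=\infty$. Since $\Theta$ is arbitrary, no fixed factor of relaxation after serious steps can replace the cap on the whole class of piecewise linear functions.

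### 7.2 Semismooth functions

**Theorem 4.** *Fix any parameters of Algorithm 1 with $T_j\to\infty$, and any $c>0$. There are a semismooth Lipschitz function on $\mathbb R^3$ with bounded level sets and a starting point from which the plain implementation converges to a non-critical point.*

**Proof:** Piecewise linear functions are semismooth, so by Theorem 3 we may assume $\sum1/T_j=\infty$. We prescribe a run, and then alter (11) near some null steps so that the algorithm follows it.

i) Put $\omega_1=t_1^\sharp$ and $\omega_j=\max\{\omega_{j-1}/2,1/T_j\}$, so that $\omega_j\to0$. Choose indices $2\le j_1<j_2<\cdots$ with

$$\omega_j\le4^{-i}\ \text{ for } j\ge j_i,\qquad \sum_{j_i\le j<j_{i+1}}1/T_j\ge2^{-i}.$$

Pick $a_j\in[0,1/T_j]$, zero for $j<j_1$, whose sum over the $i$th block is $2^{-i}$. Then

$$\sum_ja_j=1,\qquad \omega_j=o\Big(\sum_{l\ge j}a_l\Big). \tag{13}$$

ii) Take $f$ from (11) with $R=1$ and $\bar t=2\Theta\sup\omega_j$. Start in position with $r_1<t_1^\sharp$ and $s_1>b(\bar t+2t_1^\sharp+2)$. Let $t_1=t_1^\sharp$.

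For $j\ge2$, define $t_j^\sharp$ by (10). Let $t_j$ be the largest number $2^{-k}t_j^\sharp$, $k\ge0$, not exceeding $\max\{t_{j-1}/2,a_j\}$. Since this maximum is at most $t_j^\sharp$,

$$\tfrac12\max\{t_{j-1}/2,a_j\}<t_j\le\max\{t_{j-1}/2,a_j\}.$$

Let $x^{j+1}$ and $\theta_j$ result from Lemma 5, started at $x^j$ with steplength $t_j$. The lemma applies because, inductively,

$$r_j/4\le t_j\le\omega_j,\qquad t_j^\sharp\le2\Theta\omega_j\le\bar t,\qquad \sum_{l\le j}t_l\le2t_1^\sharp+2 .$$

Thus $x^j\to\bar x=(0,0,\bar s)$ with $\bar s>0$.

Write $g^j=\nabla f(x^j)$. The intended null steps of loop $j$ are the points $x^j-tg^j$ with $t=t_j^\sharp,t_j^\sharp/2,\ldots,t_j$. Let $Y$ be the set of those with $t>t_j$, over all $j$.

iii) The null steps are pairwise distinct and differ from the serious iterates. Indeed, $z_1+z_2$ is negative at null steps and positive at serious iterates. Null steps of odd loops have $z_1<0<z_2$, and those of even loops have the opposite signs. On the ray of an odd loop $j$, the form $z_3+bz_2$ is constant, with value in $(s_{j+1},s_j]$. The same holds for $z_3+bz_1$ in even loops.

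The null steps of loop $j$ lie within $O(\omega_j)$ of $(0,0,s_j)$, while $s_j-\bar s\ge\frac b2\sum_{l\ge j}a_l$. By (13) they accumulate only at $\bar x$, and

$$\|(y_1,y_2)\|=o(\|y-\bar x\|)\qquad(y\in Y,\ y\to\bar x). \tag{14}$$

iv) Choose disjoint balls $B(y,\epsilon_y)$, $y\in Y$, which contain no other null step and no serious iterate, with $\epsilon_y\le\min\{1,\frac12\|(y_1,y_2)\|\}$. Let $\chi$ be a smooth function supported in $(-1,1)$ and equal to $1$ near $0$. For $y$ in an odd loop put

$$\psi_y(z)=A(z_1-y_1)\,\chi\Big(\frac{z_1-y_1}{\epsilon_y^2}\Big)\,\chi\Big(\frac{\|z-y\|}{\epsilon_y}\Big).$$

For even loops use the second coordinate in place of the first. Uniformly in $y$,

$$\psi_y=O(\epsilon_y^2),\qquad\nabla\psi_y=O(1),\qquad\partial\psi_y/\partial z_3=O(\epsilon_y).$$

So $\psi=\sum_y\psi_y$ is bounded, Lipschitz, and smooth off $\bar x$. By (14), both $\psi(z)$ and $\nabla\psi(z)^\top(z-\bar x)$ are $o(\|z-\bar x\|)$. Hence $\psi$ is semismooth, and so is $\widetilde f=f+\psi$. Every element of $\partial\widetilde f(\bar x)$ has third coordinate $b$, so $\bar x$ is not critical.

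At a point $y\in Y$ of loop $j$ we have $\widetilde f(y)=f(y)>f(x^j)$ and $\nabla\widetilde f(y)=g^j$. The cut is the exactness plane lowered by $c\|y-x^j\|^2$. It leaves the working model unchanged and gives $\widetilde\rho>1$, so the steplength is halved. Near all other points of the run, $\widetilde f=f$. The algorithm applied to $\widetilde f$ therefore produces the prescribed run. □

### 7.3 The ternary test

In [13, Remark 15] it is left open whether a strong oracle guarantees convergence with complete memory when the ternary test is used. It does not. For convex $f$ the downshift oracle is strong, because $f(y)-m(y)=c\|y-x\|^2$. The example below is a zigzag in the spirit of Wolfe [19].

**Proposition 3.** *Use the rules of [13], so that $\gamma_0=0$, with $T=\infty$, $0<\widehat\gamma<1$ and $\gamma\le\frac59<\Gamma$. For every $c>0$, the plain implementation can converge to a non-critical point of the coercive convex function*

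$$f(x)=\max\{2|x_1|+x_2,\ \tfrac52|x_1|-2x_2\}+|x_3| .$$

**Proof:** Start at $x=(\frac43t,2t,s)$ with $s>2t>0$ and steplength $2t$. Then $g=\nabla f(x)=(2,1,1)$ and $f(x)=s+\frac{14}3t$.

The first trial step is $y=(-\frac83t,0,s-2t)$, and $f(y)=f(x)$. The cut is

$$m(z)=-\tfrac52z_1-2z_2+z_3-24ct^2 .$$

We get $\rho=0$ and $\widetilde\rho=2ct>0$. The ternary condition holds, so $\tau$ is doubled.

At $z=x-tg=(-\frac23t,t,s-t)$ we have $m(z)=g^\top z-24ct^2$. The cut is inactive there, so $z$ is the second trial step. Since $f(z)=s+\frac43t$ and the predicted decrease is $6t$, we have $\rho=\frac59$. The step is accepted, and the steplength $t$ is memorized.

Up to the sign of the first coordinate, this is the initial situation with $(t,s)$ replaced by $(t/2,s-t)$. The iterates converge to $(0,0,s-2t)$, which is not critical. □

The values $\gamma=\frac14$, $\Gamma=\frac34$ suggested in [13] are covered. By Theorem 1, any threshold $\gamma_0>0$ removes this failure.

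## 8 Conclusion

Fix $c>0$ and the parameters of Algorithm 1 other than the caps, with $\gamma_0>0$. Call a sequence of caps *safe* for a class of functions if, in every run of the downshift method with bounded trial steps on a member of the class, all inner loops are finite and all accumulation points are critical. The classes below include functions of any number of variables. Theorems 1 to 4 and Proposition 2 give the following.

**Corollary 1.**

1. *Every sequence of caps is safe for lower $C^1$ functions.*
2. *Consider any class which contains the piecewise linear functions and consists of sums of a lower $C^1$, an upper $C^1$ and a locally Lipschitz definable function. A sequence is safe for this class if and only if $\sum_j1/T_j=\infty$.*
3. *A sequence is safe for semismooth functions if and only if $\liminf_jT_j<\infty$.*

For semialgebraic objectives, for instance, the caps $T_j=j\log j$ are safe and the caps $T_j=j\log^2j$ are not. The sufficient conditions allow second order terms, variable metrics, and any recycled planes which stay below $\phi(\cdot,x)$. The counterexamples use no recycling, so they leave open whether some particular recycling strategy can do with a weaker safeguard.
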